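# How Much Jitter Does a Deadline Cost? Sensor-Actuator Loops with Fixed Actuation Times on a Reliable Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the industrial sensor-actuator network of Sinha and Roy, a sensor sleeps while its actuator works and must then be served before a deadline. This paper asks how small the RMS jitter can be when no deadline is missed or extended after start-up. We assume a reliable channel, fixed known actuation times, a common relative deadline $d$, and a controller that may idle. At load at most $1-\varepsilon$, every $d\ge C\varepsilon^{-1/2}$ can be met with RMS jitter

$$O\Big(\frac1{\varepsilon d}+\Big(\frac{\ln(1/\varepsilon)}{\varepsilon}\Big)^{1/3}\Big),$$

whatever the number of sensors. Conversely, for small $\varepsilon$, some systems cannot meet a deadline $d\le c\varepsilon^{-1/2}$. For every $d$, some systems force jitter $\Omega(1/(\varepsilon d)+\varepsilon^{-1/3})$ on all schedules with mean latency at most $c/\varepsilon$, a condition that is automatic when $d\le c/\varepsilon$. Up to the cube root of a logarithm, worst-case jitter in this class therefore falls inversely with the deadline until $d\approx\varepsilon^{-2/3}$, and then stops falling. The schedules are shown to exist, but no efficient construction is claimed.

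*Index Terms*—Age of Information, Industrial Cyber-Physical System, Packet Deadline, Latency, RMS Jitter, Discrepancy, Necklace Splitting.

## I. INTRODUCTION

Age of Information measures how old a receiver's knowledge of a process is [2]. In a control loop, part of this age is spent on actuation, and the rest is the latency of a sample waiting for the channel. A large latency misses a deadline, and a variable latency makes the actuation irregular. This paper studies the tradeoff between these two effects.

### A. Background and Motivation

Sinha and Roy [1] consider $M$ sensor-actuator pairs, called flow-lines, that share one slotted channel. A line that misses a deadline goes out of service. Their policy, *Deadline-aware Highest Latency First* (HLF-D), avoids this with a conflict avoidance rule that extends colliding deadlines. They evaluate its RMS jitter by simulation.

We ask what is possible without extensions: *which deadlines can be met forever, and at what RMS jitter?*

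The closed loop is essential. If activations were strictly periodic with pairwise coprime periods, all $M$ sensors would repeatedly wake together, and a deadline of $M$ slots would be needed at any load. In the closed loop, delaying one sample shifts all later activations of its line, so the controller can steer the lines apart. Steering, however, is itself jitter. The deadline limits how fast a line can be steered, and the RMS criterion limits how many lines can be steered fast.

### B. Related Work

Pinwheel scheduling [3] bounds the gaps between services of a task from above. Paper [4] proves its density threshold $5/6$, and papers [5], [6] treat large periods. These problems allow arbitrarily short gaps, which a sleeping sensor does not.

Among two-sided guarantees, paper [7] keeps each task within one service of its prescribed rate, which permits gap errors comparable to the period. References [8], [9] bound the ratio of the longest gap to the shortest. In particular, [9] obtains ratio 2 in general, and a ratio tending to one as the rates tend to zero. Paper [10] trades jitter against the accuracy of the granted periods. Paper [11] proves that scheduling periodic tasks with slack on the fewest processors is NP-hard. The sum of squared gap errors is studied as an optimization problem in [12]. We know of no published bounds that determine the worst-case RMS jitter under a deadline.

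Our proofs borrow several ideas. Refining delays from coarse scales to fine ones goes back to [15]. We use the recent solution of the Komlós conjecture [13], [14], together with the halving argument of [16]. Sign functions with few cuts are obtained as in necklace splitting [17], [18]. The converse uses Maurey's sampling argument [19] to prove a bounded-coefficient relative of the Bourgain–Talagrand selection of characters [20]. It also uses a perturbation estimate of the kind found in nonharmonic Fourier analysis [21].

### C. Contribution

For a reliable channel, fixed actuation times and a common deadline, with idling allowed and the first sample of each line exempt, this paper:

- Gives periodic schedules that meet every deadline $d\ge C\varepsilon^{-1/2}$ at load $1-\varepsilon$, with the jitter stated in the abstract (Theorem-I).
- Proves a worst-case lower bound for schedules with mean latency at most $c/\varepsilon$ (Theorem-II). It matches up to a constant for $d\le\varepsilon^{-2/3}\ln^{-1/3}(1/\varepsilon)$, and up to $O(\ln^{1/3}(1/\varepsilon))$ beyond.
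- Derives the corresponding bounds for $M$ lines at full load and $d\le c\sqrt M$ (Corollary-I).
- Shows that HLF-D, with ties broken by index, can have jitter $\Omega(\sqrt{M/\ln M})$ at arbitrarily small load (Proposition-I).

### D. Outline of the paper

Section II gives the model, and Section III defines the metrics and states two cited tools. Section IV constructs the schedule and proves the converse. Section V discusses consequences and limitations, and Section VI concludes. The Appendix lists the main notation.

## II. SYSTEM MODEL

### A. Basic Modelling

There are $M$ flow-lines and one controller, which serves at most one sample per slot. We specialize [1] in three ways. The channel is always ON. Line $i$ has a fixed, known, integer actuation time $c_i\ge0$. All samples have the same integer relative deadline $d\ge1$. The *cycle length* of line $i$ and the *load* are

$$P_i=c_i+1,\qquad \rho=\sum_{i=1}^M\frac1{P_i}.$$

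### B. Functionality

A line served in slot $t$ becomes active again in slot $t+P_i$. Only active lines can be served. The controller may idle while some line is active, whereas the policy sought in [1] is work-conserving.

The first sample of each line is exempt from its deadline. Some exemption is necessary, since all lines might start active together. With it, the controller can join any periodic schedule from any initial state.

### C. Age Evolution

Let $t_{i,k}$ be the slot in which sample $k$ of line $i$ is served. The age of the line is 1 in the next slot and then grows by one per slot. It peaks at

$$t_{i,k}-t_{i,k-1}=P_i+L_{i,k},$$

where $L_{i,k}$ is the latency of the sample. A schedule is *drop-free* if $0\le L_{i,k}\le d-1$ for every sample after the first of each line.

## III. MATHEMATICAL FORMULATIONS

The communication delay of a sample is $L_{i,k}+1$. As in [1, eq. (9)], the RMS jitter is its standard deviation over all samples of all lines. Take the mean and the standard deviation of the latencies served up to slot $T$. The *mean latency* $\bar L$ is the upper limit of the former as $T\to\infty$, and the *RMS jitter* $JT$ is the lower limit of the latter. For periodic schedules both are limits.

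**Objective:** minimize $JT$ over drop-free schedules.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and use two cited theorems.

**Komlós bound** ([13, Theorem 1.1]; see also [14]). If $v_1,\dots,v_n\in\mathbb R^m$ have Euclidean norm at most 1, then some choice of signs gives $\|\sum_\nu\pm v_\nu\|_\infty\le3\sqrt{2\pi}$.

There are finitely many choices of signs, so by truncation the same holds for finitely many square-summable sequences.

**Borsuk–Ulam theorem.** Every continuous odd map from the sphere $S^m$ to $\mathbb R^m$ has a zero.

## IV. NEAR-OPTIMALITY OF SCHEDULING POLICY

We first define the policy. Lemma-I to III lead to its guarantee, Theorem-I. Lemma-IV and V lead to the converse, Theorem-II.

### A. The Policy

The policy starts with random service times whose expected density is constant, and removes the randomness one scale at a time.

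***Definition (progressive freezing):*** The input consists of positive integer target periods $Q_i$ and numbers $\gamma\in(0,1/2]$ and $B$ such that

$$\lambda:=\sum_i1/Q_i\le1-\gamma,\qquad B\ge C_2\gamma^{-1/3}.$$

Here $C_1\ge1$ is an absolute constant fixed in Lemma-III, and $C_2=C_1+16$. Put

$$\Lambda=\frac{C_1B}{\gamma},\qquad q_j=\Big\lceil B^2\max\big\{(2^j/\Lambda)^{2/3},(2^j/\Lambda)^{4/3}\big\}\Big\rceil. \tag{1}$$

Let $J_i=\lceil\log_2Q_i\rceil$ and $\ell_{i,j}=Q_i2^{j-J_i}\in(2^{j-1},2^j]$. For $k\in\mathbb Z$, give sample $(i,k)$ the random position

$$X_{i,k}=kQ_i+\sum_{j=0}^{J_i}\ell_{i,j}\Big(U_{j,0}+\frac1{j+1}\sum_{r=1}^{j+1}U_{j,r}\Big), \tag{2}$$

where the $U_{j,r}$ are independent and uniform on $[0,1]$. Only the law of each $X_{i,k}$ will matter.

Each $U_{j,r}$ is a *component* of level $j$. It is *wide*, with weight $\theta=1$, if $r=0$, and *narrow*, with weight $\theta=1/(j+1)$, otherwise. To *freeze* a component is to replace it by a number $u_{i,k}\in[0,1]$ in every sample that contains it.

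Fix a large common multiple $T$ of all $2^j$ and $4q_jQ_i$ with $j\le\max_iJ_i$. All choices for line $i$ will have period $n_i=T/Q_i$ in $k$, and $\sum'$ denotes a sum over the samples of one period.

> **Algorithm 1: Progressive freezing**
> 1. Start from (2).
> 2. For each level $j$ with $2^j\ge B$, in decreasing order, freeze its components one by one using Lemma-II.
> 3. Set the remaining components to zero, obtaining real positions $x_{i,k}$.
> 4. Match the samples to distinct slots near these positions, as in Lemma-III.

Let $\mathcal N(I)$ be the expected number of positions in an interval $I=(t,t']$. The top wide component of line $i$ has width $Q_i$, so initially $\mathcal N(I)=\lambda|I|$. The *error* of a change from $X$ to $X'$ is the $T$-periodic function

$$E(t)=\sum_{i,k}\big[\Pr(X'_{i,k}\le t)-\Pr(X_{i,k}\le t)\big].$$

The sum is locally finite, and the change adds $E(t')-E(t)$ to $\mathcal N(I)$.

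### B. Achievable Jitter

For a length $\ell$ dividing $T$, write $\|f\|_*=\sup|f|+\ell\sup|f'|$.

***Lemma-I:*** *Let $f_\nu(\xi,t)$, $\xi\in[0,1]$, be finitely many real functions that are $T$-periodic and $C^2$ in $t$, with $f_\nu$ and $\partial_tf_\nu$ jointly continuous. Suppose that*

- *$\int_0^1f_\nu(\xi,t)\,d\xi=0$;*
- *$\ell^p|\partial_t^pf_\nu|\le A$ for $p=0,1,2$;*
- *modulo $T$, each $f_\nu$ vanishes outside at most $2q$ intervals of length $4\ell$.*

*Then there are $\xi_\nu$ with $\|\sum_\nu f_\nu(\xi_\nu,\cdot)\|_*\le CA\sqrt q$.*

**Proof:** Let $\Gamma f$ list, over one period, the numbers

$$f(n\ell),\qquad \ell f'(n\ell),\qquad 2^{p/4}\ell\big[f'((n+1)\ell2^{-p})-f'(n\ell2^{-p})\big]\quad(p\ge1).$$

Every dyadic multiple of $\ell$ is reached from an integer multiple by at most one step of each size $\ell2^{-p}$. Hence $\ell\sup|f'|\le C\|\Gamma f\|_\infty$, and so $\|f\|_*\le C\|\Gamma f\|_\infty$.

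For $f=f_\nu(\xi,\cdot)$, at most $Cq2^p$ entries of depth $p$ are nonzero, and each is at most $A2^{-3p/4}$ in absolute value. Thus $\|\Gamma f\|_2\le CA\sqrt q$.

Give each $\nu$ a list of $2^H$ equally spaced values of $\xi$. Let $F$ be the sum over $\nu$ of the average of $f_\nu$ on its list. For large $H$ we have $\|F\|_*\le A$.

When the lists have size $2^h$, pair the values in each list and keep one from each pair. This changes $F$ by a sum, over all pairs, of terms $\pm2^{-h}(f_\nu(\xi,\cdot)-f_\nu(\xi',\cdot))$, with freely chosen signs. The Komlós bound, applied to their images under $\Gamma$, makes the change at most $C2^{-h}A\sqrt q$ in $\|\cdot\|_*$. Summing over $h=H,\dots,1$ proves the lemma. ∎

The next lemma is the main step. Part (b) limits how fast a line moves, and part (c) limits the total movement of all lines.

***Lemma-II:*** *Suppose Algorithm 1 is about to freeze a component of level $j$ and weight $\theta$, and that*

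$$\mathcal N(I)\le|I|+C_1B\quad\text{for all }I. \tag{3}$$

*Put $\ell=2^j$ and $q=q_j$. The values $u_{i,k}$ can be chosen so that, with $C$ independent of $C_1$:*

*(a) the error is $E_1+E_2$, where $\sup|E_1|\le2j\ell^{-2}$ and $\|E_2\|_*\le C\theta\sqrt q$;*

*(b) $|u_{i,k}-u_{i,k-1}|\le C/q$;*

*(c) $\sum'|u_{i,k}-u_{i,k-1}|\le CjT/\ell$.*

**Proof:** Only lines with $J_i\ge j$ are involved. Write

$$X_{i,k}=a_{i,k}+\theta\ell_{i,j}U+Y_i,$$

where $a_{i,k}$ is deterministic and $Y_i$ is the sum of the other unfrozen terms. Whatever law on $[0,1]$ is given to $U$,

$$X_{i,k}\in[a_{i,k},a_{i,k}+4\ell]\cap[kQ_i,(k+4)Q_i]. \tag{4}$$

Let $F_i$ be the distribution function of $Y_i$. Differentiating a convolution with a uniform law of width $w$ gives a difference quotient of step $w$. Since $j\ge4$, the sum $Y_i$ contains three wide terms of width above $\ell/16$. It also contains the $j$ narrow terms of level $j-1$, each of width above $\ell/(4j)$. Hence $F_i\in C^j$ and

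$$|F_i^{(p)}|\le(32/\ell)^p\quad(p\le3),\qquad |F_i^{(j)}|\le(8j/\ell)^j. \tag{5}$$

*Step 1: Maps that halve an interval.* For $u,y\in[0,1]$ define

$$S_y(u)=u-\tfrac12\min(u,y),\qquad S_{-y}(u)=1-S_y(1-u).$$

These maps are 1-Lipschitz in $u$ and in the subscript. We have $S_0(u)=u$, $S_1(u)=u/2$ and $S_{-1}(u)=(1+u)/2$.

For uniform $U$, the variable $S_y(U)$ has densities $2,1,0$ on $[0,y/2]$, $[y/2,1-y/2]$, $[1-y/2,1]$. The variable $S_{-y}(U)$ has densities $0,1,2$ on the same intervals. Therefore

$$\operatorname{law}(S_y(U))-\operatorname{law}(U)\ \text{ is odd in }y\in[-1,1]. \tag{6}$$

*Step 2: Halving with negligible error.* Regard the index $k$ of line $i$ as a real variable on the circle $\mathbb R/n_i\mathbb Z$. On the disjoint union of these circles we construct functions $y_1,\dots,y_j$ and closed sets $\emptyset=\Omega_0\subseteq\Omega_1\subseteq\dots\subseteq\Omega_j$. After round $h$, the component at index $k$ has the law of

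$$\Phi^h_k(U)=S_{y_1(k)}\circ\dots\circ S_{y_h(k)}(U).$$

Cut each circle at 0 and lay the pieces end to end. Let $m=128jT/\ell$, so that $m\ge M$ for large $T$. A point $z\in S^m$ divides the resulting segment into $m+1$ consecutive parts with relative lengths $z_0^2,\dots,z_m^2$. Let $\sigma_z$ equal $\operatorname{sgn}z_r$ on part $r$. The map $z\mapsto\sigma_z$ is odd and continuous into $L^1$. On the circles, $\sigma_z$ is locally constant away from at most $m+M\le2m$ *cuts*.

In round $h$, put

$$y_h(k)=\min\Big\{1,\frac{\operatorname{dist}(k,\Omega_{h-1})}q\Big\}\cdot\frac1{2q}\int_{k-q}^{k+q}\sigma_z,$$

where the first factor is 1 if $h=1$. By (6), the error $E$ of this round is, at each $t$, an odd continuous function of $z$. Borsuk–Ulam gives a $z$ for which $E$ vanishes at all multiples of $g=\ell/(128j)$, since there are $m$ of them per period. Fix this $z$. Let $\Omega_h$ be the closed $q$-neighbourhood of the union of $\Omega_{h-1}$ and the cuts of $\sigma_z$.

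We now bound $E$ between grid points. By (4), a sample contributing to $E$ on $[t,t+\ell]$ lies in $(t-5\ell,t+5\ell]$ with certainty. By (3), there are at most $10\ell+C_1B\le\ell^2$ such samples. Interpolate $E$ at the first $j$ grid points to the right of $t$. The product of their distances from $t$ is at most $j!\,g^j$, so the Lagrange remainder formula and (5) give

$$|E(t)|\le g^j\sup_{[t,t+\ell]}|E^{(j)}|\le2\ell^2(8jg/\ell)^j=2\ell^{-2}.$$

Let $E_1$ be the total error of the $j$ rounds. It satisfies (a).

*Step 3: Removing the remaining randomness.* Let $w(x)=\min\{1,\max\{0,2-2|x|\}\}$. Take independent uniform variables $\xi_{i,p}\in[0,1]$, indexed by $p$ modulo $n_i/q$, and set

$$v_i(k)=2\operatorname{dist}\Big(\sum_{p\in\mathbb Z}w(k/q-p)\,\xi_{i,p},\ \mathbb Z\Big),\qquad u_{i,k}=\Phi^j_k(v_i(k)).$$

For each $k$, some weight in the sum equals 1. So $v_i(k)$ is uniform on $[0,1]$, and this substitution changes no law. For all values of the $\xi_{i,p}$, the function $v_i$ is $(8/q)$-Lipschitz.

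Fix first the variables with even $p$, and then those with odd $p$. A sample depends on at most one variable of each parity. In each stage, the error is therefore a sum of mean-zero functions $f_{i,p}(\xi_{i,p},t)$.

Each $f_{i,p}$ collects at most $2q$ samples per period. The term of one sample is a difference of two averages of the functions $F_i(t-a_{i,k}-\theta\ell_{i,j}x)$, $x\in[0,1]$. By (5), its derivative of order $r\le2$ is at most $C\theta\ell^{-r}$. By (4), it is supported in an interval of length $4\ell$, and at most five terms of one line overlap. Lemma-I applies to each stage with $A=C\theta$, and gives the bound on $E_2$.

*Step 4: The movement.* Each $\Omega_h$ is a finite union of arcs. It lies within distance $hq$ of at most $2mh$ cuts, so its length is at most $4mh^2q$.

The function $y_h$ is $(2/q)$-Lipschitz, equals $\pm1$ outside $\Omega_h$, and vanishes on $\Omega_{h-1}$. In the interior of $\Omega_h\setminus\Omega_{h-1}$ we thus have, locally,

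$$u_{i,k}=\text{constant}+2^{1-h}S_{y_h(k)}(v_i(k)).$$

The slope of the Lipschitz function $k\mapsto u_{i,k}$ is at most $C2^{-h}/q$ there. Outside $\Omega_j$ it is at most $C2^{-j}/q$. This proves (b).

The circles have total length at most $T$, so the total variation is at most

$$C\sum_{h\ge1}mh^22^{-h}+CT2^{-j}\le CjT/\ell.$$

This proves (c). ∎

***Lemma-III:*** *Algorithm 1 gives distinct integer slots $t_{i,k}$ with $t_{i,k+n_i}=t_{i,k}+T$. The deviations $\delta_{i,k}=t_{i,k}-t_{i,k-1}-Q_i$ satisfy*

$$\max|\delta_{i,k}|\le C_3\Big(B+\frac1{\gamma B}\Big),\qquad \frac1T{\sum}'\delta_{i,k}^2\le C\Big(B^2+\frac{\ln(B/\gamma)}{\gamma B}\Big), \tag{7}$$

*where $C_3\ge1$ is an absolute constant.*

**Proof:** For $2^j\ge B$, the number inside the ceiling in (1) is at least 1, so the ceiling at most doubles it. Over these levels,

$$\sum_{2^j\le\Lambda}\sqrt{q_j}\le CB,\qquad \sum_{2^j>\Lambda}\frac{\sqrt{q_j}}{2^j}\le\frac{CB}\Lambda .$$

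Each level has $j+2$ components, of total weight 2. The errors $E_1$ total at most $\sum_{j\ge4}2j(j+2)4^{-j}<1$. Use the bound on $|E_2|$ when $2^j\le\Lambda$, and the bound on $|E_2'|$ otherwise. After any number of freezings,

$$\mathcal N(I)\le\lambda|I|+2+C'B+C'(B/\Lambda)|I|,$$

with $C'$ independent of $C_1$. Fix $C_1=C'+2$. Then $C'B/\Lambda\le\gamma$, so (3) holds by induction throughout.

*Matching.* The unfrozen terms sum to at most $4B$. Hence any interval $I$ contains at most $|I|+D-1$ of the $x_{i,k}$, where $D=\lceil(C_1+4)B\rceil+1$. Offer each sample the $D$ consecutive slots starting at $\lceil x_{i,k}\rceil$, modulo $T$.

A proper arc of $r\ge D$ slots contains the entire offer of at most $(r-D+1)+(D-1)=r$ samples. The whole circle has $T\ge\lambda T$ slots. Hall's theorem therefore gives distinct slots with $0\le t_{i,k}-x_{i,k}\le D$.

*Deviations.* Let $\Delta^j_{i,k}$ be the contribution of level $j$ to $x_{i,k}-x_{i,k-1}-Q_i$. Put

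$$s_j=\frac{2^j}{q_j}\le\frac\Lambda{B^2}\min\{2^j/\Lambda,\ \Lambda/2^j\}^{1/3}.$$

Lemma-II gives $|\Delta^j_{i,k}|\le Cs_j$ and $\sum'|\Delta^j_{i,k}|\le CjT$. Hence $\sum'(\Delta^j_{i,k})^2\le Cjs_jT$. Also,

$$\sum_js_j\le\frac{C\Lambda}{B^2},\qquad \sum_j\sqrt{js_j}\le C\sqrt{\frac{\Lambda\ln\Lambda}{B^2}} .$$

Since $|\delta_{i,k}|\le D+\sum_j|\Delta^j_{i,k}|$, the triangle and Minkowski inequalities give (7). ∎

***Theorem-I (Achievability):*** *There are absolute constants $C_0$ and $C$ with the following property. Let $0<\varepsilon\le1/2$ and $d\ge C_0\varepsilon^{-1/2}$. Every system of Section II with $\rho\le1-\varepsilon$ has a periodic drop-free schedule with*

$$JT\le C\Big[\frac1{\varepsilon d}+\Big(\frac{\ln(1/\varepsilon)}\varepsilon\Big)^{1/3}\Big],\qquad \bar L\le C\varepsilon^{-2/3}.$$

**Proof:** Let $K=\max\{8C_3,2C_2+1\}$ and $C_0=16C_3K$. Put

$$B=K\Big[\frac1{\varepsilon d}+\Big(\frac{\ln(1/\varepsilon)}\varepsilon\Big)^{1/3}\Big],\qquad \delta^*=C_3\Big(B+\frac1{\varepsilon B}\Big).$$

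Then $C_2\varepsilon^{-1/3}\le B\le2K\varepsilon^{-1/2}$ and $1/(\varepsilon B)\le d/K$. So $\delta^*\le d/4$ and $\delta^*\le C\varepsilon^{-2/3}$.

Take any integer $\mu$ such that

$$\delta^*\le\mu\le d/2,\qquad \lambda=\sum_i\frac1{P_i+\mu}\le1-\varepsilon. \tag{8}$$

The choice $\mu=\lceil\delta^*\rceil$ qualifies. Set $Q_i=P_i+\mu$.

If $\lambda\ge1/2$, apply Lemma-III with $\gamma=\varepsilon$ and this $B$. A period has $\lambda T$ samples, so (7) bounds the mean of $\delta_{i,k}^2$ by $CB^2$.

If $\lambda<1/2$, apply Lemma-III with $\gamma=1/2$ and with $2C_2$ in place of $B$. All deviations are then at most the constant $C_3K\le\delta^*$.

In both cases the latencies $\mu+\delta_{i,k}$ lie in $[0,3d/4]\subseteq[0,d-1]$. The deviations sum to zero over a period, so $\bar L=\mu$ and $JT\le CB$. ∎

### C. Unavoidable Jitter

The hard systems have a few *probe* lines with distinct cycle lengths, and many identical *filler* lines. Unless the probes are steered hard, their combined demand fluctuates, and the fillers must make room for it. The next lemma chooses the probes so that this fluctuation cannot be confined to rare moments.

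Let $G=100N$, and let $\omega_n=(1-|n|/G)/G$ for integers $|n|<G$. These weights sum to 1. A *pattern* consists of numbers $\alpha_1,\dots,\alpha_N\in[2/3,1]$ with

$$|\alpha_a-\alpha_{a'}|\ge\frac{|a-a'|}{10N},$$

together with a set $\mathcal G$ of at least $N/5$ indices.

***Lemma-IV:*** *(a) For every pattern and all complex $z_a$,*

$$\sum_n\omega_n\Big|\sum_az_ae(n\alpha_a)\Big|^2\le2\sum_a|z_a|^2.$$

*(b) There is an absolute $\kappa>0$ with the following property. Given at most $N^2$ patterns, with $N$ large enough, some $\mathcal A\subseteq\{1,\dots,N\}$ satisfies*

$$\sum_n\omega_n\Big|\sum_{a\in\mathcal A}z_ae(n\alpha_a)\Big|\ge\kappa\sqrt N$$

*for each of these patterns, whenever $|z_a|\le2$ on $\mathcal A$ and $|z_a|\ge1$ on $\mathcal A\cap\mathcal G$.*

**Proof:** For $0<|x|\le1/2$, the Fejér kernel satisfies

$$\sum_n\omega_ne(nx)=\Big(\frac{\sin\pi Gx}{G\sin\pi x}\Big)^2\le\frac1{(2Gx)^2}.$$

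So the Gram matrix of the sequences $e(n\alpha_a)$ has unit diagonal and absolute off-diagonal row sums below $1/100$. This proves (a).

For (b), fix a pattern. Suppose that $\mathcal A$ fails, with witness $f(n)=\sum_{a\in\mathcal A}z_ae(n\alpha_a)$. Put $\hat f_a=\sum_n\omega_nf(n)e(-n\alpha_a)$. For $a\in\mathcal G$, we have $|\hat f_a|\ge0.98$ if $a\in\mathcal A$, and $|\hat f_a|\le0.02$ otherwise.

The vector $(\omega_nf(n))_n$ has $\ell^1$-norm below $\kappa\sqrt N$. It is thus a convex combination of zero and the coordinate vectors multiplied by $\pm2\kappa\sqrt N$ or $\pm2\sqrt{-1}\,\kappa\sqrt N$. There are at most $8G$ such vectors.

Average $m=\lceil10^4\kappa^2N\rceil$ independent draws from this combination. The average estimates each $\hat f_a$ with mean squared error at most $4\kappa^2N/m\le4\cdot10^{-4}$. For some outcome, at most $N/400$ estimates err by $0.4$ or more. Comparing their moduli with $1/2$ then recovers $\mathcal A\cap\mathcal G$ with at most $N/400$ mistakes.

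There are at most $\binom{8G+m}m$ possible averages. This is at most $2^{N/20}$ for small $\kappa$ and large $N$. There are also at most $2^{N/20}$ possible sets of mistakes. Hence the failing sets have at most $2^{N/10}$ different intersections with $\mathcal G$.

A uniformly random $\mathcal A$ therefore fails with probability at most $2^{N/10-N/5}$. A union bound over the patterns completes the proof. ∎

***Lemma-V:*** *There is an absolute $\kappa_0>0$ with the following property. Let $1/\gamma$, $b$, $d$ and $Q$ be positive integers with*

$$\gamma b\min\{d,b^2\}\le\kappa_0,\qquad 100b/\gamma\le Q\le100b^3/\gamma. \tag{9}$$

*Then there is a system with at most $Q$ lines and $\rho\le1-\gamma$ such that, for every integer $\mu\in[0,\min\{d,\gamma Q\}]$, the mean of $(L_{i,k}-\mu)^2$ exceeds $b^2$ in every periodic drop-free schedule.*

**Proof:** We will choose a large integer $K$, and then $\kappa_0$ small in terms of $K$. The constants $C$ in this proof depend on neither.

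*Step 1: The system.* Put

$$P=b/\gamma,\qquad N=K^2b^2,\qquad s=\lfloor P/(4N)\rfloor.$$

By (9), $N/P=K^2\gamma b\le K^2\kappa_0$, and every admissible $\mu$ is at most $100\kappa_0/\gamma$. For small $\kappa_0$ this gives

$$s\ge P/(5N),\qquad \mu\le P/8,\qquad \mu N/P^2\le\gamma.$$

For each admissible $\mu$ and $1\le a\le N$, set

$$R_a=P+as+\mu,\quad W=Q+\mu,\quad \alpha_a=P/R_a,\quad \mathcal G=\{a:|e(W/R_a)-1|\ge1\}.$$

We check that this is a pattern. Since $P<R_a\le11P/8$, the conditions on $\alpha_a$ hold.

Put $\tau=Ws/P^2$. As $100P\le W\le101b^2P$, we have $\tau\le1/60$ for large $K$. The numbers $W/R_a$ decrease in steps between $\tau/2$ and $\tau$. Their range has length $r\ge(N-1)\tau/2\ge9$, so it contains at least $r-2\ge7r/9$ intervals $[n+1/6,n+5/6]$ with $n$ an integer. Each such interval contains at least $0.65/\tau$ of the numbers, and their indices belong to $\mathcal G$. Hence $|\mathcal G|\ge N/5$.

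There are at most $100b^3+1\le N^2$ values of $\mu$. Take $\mathcal A$ from Lemma-IV(b). The system has one probe of cycle length $P+as$ for each $a\in\mathcal A$, and as many fillers of cycle length $Q$ as $\rho\le1-\gamma$ allows. Thus $\rho\ge1-\gamma-1/Q$. All cycle lengths are at most $Q$, so there are at most $Q$ lines.

Suppose that a drop-free schedule of period $T$ contradicts the lemma for some $\mu$. Extend it to all of $\mathbb Z$, and put $\delta_{i,k}=L_{i,k}-\mu$. There is at most one sample per slot, so

$$\frac1T{\sum}'\delta_{i,k}^2\le b^2,\qquad \frac1T{\sum}'|\delta_{i,k}|\le b,\qquad |\delta_{i,k}|\le d. \tag{10}$$

Write $\langle\cdot\rangle$ for the average over real $t\in[0,T]$.

*Step 2: The probe traffic nearly repeats after $W$ slots.* The gaps of each line sum to $T$ over a period. The fraction of idle slots is therefore

$$1-\rho+\frac1T{\sum}'\frac{L_{i,k}}{P_i}\le\gamma+\frac1Q+\frac{\mu+b}Q+\frac{\mu N/P+b}P\le5\gamma.$$

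Fix a Schwartz function $\psi$ whose Fourier transform $\hat\psi(x)=\int\psi(t)e(-xt)\,dt$ is supported in $(1/2,4/3)$ and equals $1/x$ on $[2/3,1]$. Poisson summation gives

$$\sum_{n\in\mathbb Z}\psi\Big(\frac{t-n}P\Big)=0,\qquad \sum_{k\in\mathbb Z}\psi\Big(\frac{t-kR_a}P\Big)=e(t/R_a). \tag{11}$$

Split the first sum into $Y_{\rm probe}+Y_{\rm fill}+Y_{\rm idle}$ according to the use of slot $n$. Then $\langle|Y_{\rm idle}|\rangle\le5\gamma P\|\psi\|_1\le Cb$.

A filler has gaps $W+\delta_{i,k}$. Comparing each filler sample with its predecessor gives

$$\langle|Y_{\rm fill}(t+W)-Y_{\rm fill}(t)|\rangle\le\frac{\|\psi'\|_1}T{\sum}'|\delta_{i,k}|\le Cb.$$

The three parts sum to zero, so

$$\langle|Y_{\rm probe}(t+W)-Y_{\rm probe}(t)|\rangle\le Cb. \tag{12}$$

*Step 3: Passing to phases.* Let $\phi_a$ be the piecewise linear function with $\phi_a(t_{a,k})=k$, and put $Z(t)=\sum_{a\in\mathcal A}e(\phi_a(t))$.

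Fix a probe $a$ and a time $t\in[t_{a,n-1},t_{a,n})$. Compare its service times with $\tilde t_k=t+(k-\phi_a(t))R_a$. By (11), the times $\tilde t_k$ would contribute exactly $e(\phi_a(t))$ to $Y_{\rm probe}(t)$. Moreover,

$$|t_{a,k}-\tilde t_k|\le\sum_{r:\,|r-n|\le|k-n|}|\delta_{a,r}|.$$

Both points lie on the same side of $t$, at distance at least $P(|k-n|-1)$ from it. The rapid decay of $\psi'$ bounds the error of this comparison by

$$\frac CP\sum_r\frac{|\delta_{a,r}|}{(1+|r-n|)^2}.$$

The gap containing $t$ has length at most $2P+|\delta_{a,n}|$. Integrate over $t$, sum over the probes, and use $2|xy|\le x^2+y^2$. With (10) and $b\le P$, this yields

$$\langle|Y_{\rm probe}-Z|\rangle\le\frac CT{\sum}'\Big(|\delta_{i,k}|+\frac{\delta_{i,k}^2}P\Big)\le Cb.$$

Together with (12),

$$\langle|Z(t+W)-Z(t)|\rangle\le Cb. \tag{13}$$

*Step 4: The probes drift too slowly to achieve (13).* Put $v_a=\phi_a'-1/R_a$ and $V^2=\sum_{a\in\mathcal A}\langle v_a^2\rangle$. A gap of length $R_a+\delta\ge P$ contributes at most $\delta^2/P^3$ to $\int v_a^2$. The probes use at most a fraction $N/P$ of the slots. By (10) and (9),

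$$NP^2V^2\le\frac NP\min\Big\{b^2,\frac{d^2N}P\Big\}=\min\{K^2\gamma b^3,(K^2\gamma bd)^2\}\le K^2\kappa_0. \tag{14}$$

For fixed $t$, let $\zeta_a(x)=e(\phi_a(t+x)-x/R_a)$, so that $|\zeta_a'(x)|=2\pi|v_a(t+x)|$. Then

$$Z(t+u)-\sum_{a\in\mathcal A}e(\phi_a(t))e(u/R_a)=\int_0^u\sum_{a\in\mathcal A}\zeta_a'(x)e(u/R_a)\,dx. \tag{15}$$

Take $u=nP+w$, with $w\in\{0,W\}$ fixed and $|n|<G$. Then $|u|\le101NP$. Move the absolute value inside the integral and enlarge its range to $|x|\le101NP$. By Cauchy–Schwarz and Lemma-IV(a), the $\omega_n$-average of the modulus of (15) is at most

$$C\int_{|x|\le101NP}\Big(\sum_av_a(t+x)^2\Big)^{1/2}dx.$$

By (14), the average of this over $t$ is at most $CNPV\le CK\sqrt{\kappa_0N}$.

Up to these two errors, $Z(t+nP+W)-Z(t+nP)$ equals

$$\sum_{a\in\mathcal A}z_ae(n\alpha_a),\qquad z_a=e(\phi_a(t))\big(e(W/R_a)-1\big).$$

Lemma-IV(b) applies to these coefficients for every $t$. Averaging over $t$ and using (13) gives

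$$\kappa\sqrt N\le Cb+CK\sqrt{\kappa_0N},\qquad\text{that is,}\qquad \kappa\le C/K+CK\sqrt{\kappa_0}.$$

This is false when $K$ is large and $\kappa_0$ is then taken small. ∎

***Theorem-II (Converse):*** *There are absolute constants $\varepsilon_0,c>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $d\ge1$, there is a system of Section II with $\rho\le1-\varepsilon$ and at most $100d/\varepsilon$ lines such that:*

*(a) if $d\le c\varepsilon^{-1/2}$, it has no drop-free schedule;*

*(b) every drop-free schedule with $\bar L\le c/\varepsilon$, periodic or not, has*

$$JT\ge c\Big[\frac1{\varepsilon d}+\varepsilon^{-1/3}\Big].$$

*The condition on $\bar L$ holds automatically when $d\le c/\varepsilon$.*

**Proof:** Put $\gamma=1/\lfloor1/\varepsilon\rfloor\in[\varepsilon,2\varepsilon]$ and

$$\beta=\max\Big\{\frac{\kappa_0}{\gamma d},\Big(\frac{\kappa_0}\gamma\Big)^{1/3}\Big\},\qquad b=\min\{d,\lfloor\beta\rfloor\},\qquad Q=\frac{100\min\{d,b^3\}}\gamma.$$

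For small $\varepsilon_0$ we have $\beta\ge2$, and (9) holds. Take the system of Lemma-V. Every integer $\mu\in[0,\min\{d,b^3\}]$ is admissible.

After start-up, a drop-free schedule is a walk on the finite set of age vectors. Every initial part of this walk splits into cycles and a path of bounded length. Each cycle is a periodic drop-free schedule.

Suppose $b=d$, which holds whenever $d^2\le\kappa_0/\gamma$. With $\mu=0$, Lemma-V says that a cycle has mean squared latency above $d^2$. This is impossible, so no drop-free schedule exists. This proves (a), and (b) is then vacuous.

Otherwise $b=\lfloor\beta\rfloor\ge\beta/2$, so $b^3\ge\kappa_0/(16\varepsilon)$. Take $c<\kappa_0/16$. For a long horizon, the integer $\mu$ nearest to the empirical mean latency is admissible. Summing Lemma-V over the cycles shows that the mean of $(L_{i,k}-\mu)^2$ is at least $b^2-o(1)$. Hence $JT^2\ge b^2-1/4$, which proves (b). ∎

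## V. RESULTS AND DISCUSSION

Table I summarizes the two theorems. It refers to small $\varepsilon$, the worst system with load at most $1-\varepsilon$, and the best drop-free schedule with $\bar L\le c/\varepsilon$. We write $d^*=\varepsilon^{-2/3}\ln^{-1/3}(1/\varepsilon)$.

TABLE I. WORST-CASE OPTIMAL RMS JITTER

| Relative deadline | RMS jitter |
|---|---|
| $d\le c\varepsilon^{-1/2}$ | No drop-free schedule |
| $C_0\varepsilon^{-1/2}\le d\le d^*$ | $\Theta(1/(\varepsilon d))$ |
| $d>d^*$ | Between $c\varepsilon^{-1/3}$ and $C\varepsilon^{-1/3}\ln^{1/3}(1/\varepsilon)$ |

The two regimes can be read from (7), ignoring the logarithm. Steering at up to $s$ slots per cycle leaves a backlog of order $1/(\varepsilon s)$. The steering itself costs only about $\sqrt s$ in RMS jitter, because fast moves are rare. The deadline forces $s\lesssim d$, while the two costs balance at $s\approx\varepsilon^{-2/3}$.

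Latency lengthens every cycle and so creates spare capacity. This gives a result at full load.

***Corollary-I (Full load):*** *Consider systems of Section II with at most $M$ lines and $\rho\le1$, for large $M$. The least deadline for which all of them have a drop-free schedule is $\Theta(M^{1/3})$. For $CM^{1/3}\le d\le c\sqrt M$, their worst-case optimal RMS jitter lies between*

$$c\Big[\frac M{d^2}+\Big(\frac Md\Big)^{1/3}\Big]\quad\text{and}\quad C\Big[\frac M{d^2}+\Big(\frac{M\ln M}d\Big)^{1/3}\Big].$$

**Proof:** Let $2\le d\le M$ and $\mu=\lfloor d/2\rfloor$. The function $x/(1+\mu x)$ is increasing and concave, so

$$\sum_i\frac1{P_i+\mu}\le\frac1{1+\mu/M}\le1-\frac d{4M}.$$

If $d^3\ge4C_0^2M$, then $\varepsilon=d/(4M)$ satisfies $d\ge C_0\varepsilon^{-1/2}$ and (8). The proof of Theorem-I gives the upper bounds. For the lower bounds, apply Theorem-II with $\varepsilon=100d/M$. ∎

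At load at most $1/2$, Theorem-I gives a constant deadline and constant jitter for any number of lines. HLF-D has no such guarantee.

***Proposition-I:*** *For all large $M$, there are systems of Section II with $M$ lines and arbitrarily small load on which the following happens. Start all lines active with zero latency, and run HLF-D with conflict avoidance, breaking all ties by lowest index. Then latency $M-1$ recurs forever, and $JT\ge c\sqrt{M/\ln M}$.*

**Proof:** Let $p_1,\dots,p_M$ be the first $M$ primes. By the Chinese remainder theorem, choose a large $T$ with $T\equiv i-1\pmod{p_i}$ for all $i$. Put $P_i=(T-i+1)/p_i$. The load tends to zero as $T$ grows.

The initial samples always have equal latency, so line $i$ is served in slot $i-1$. If it meets no further delay, its $r$-th activation is within $M$ slots of $rT/p_i$. The fractions $r/p_i$ with $0<r<p_i$ are distinct. For large $T$, these samples are therefore served at once. All lines then wake together in slot $T$, and the schedule repeats.

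One period has $\sum_ip_i$ samples, a number between $M^2/2$ and $CM^2\ln M$. Its nonzero latencies are $1,\dots,M-1$. So the mean latency is at most 1, and the mean squared latency is at least $cM/\ln M$. ∎

Three questions remain open. We have not removed the factor $\ln^{1/3}(1/\varepsilon)$ in the last row of Table I. The converse does not cover schedules whose mean latency exceeds $c/\varepsilon$. Finally, Algorithm 1 uses Borsuk–Ulam on a period that may be very long, so it does not provide an efficient way to compute the schedule.

## VI. CONCLUSION

This paper related the deadline and the RMS jitter of closed-loop sensor-actuator networks with fixed actuation times on a reliable channel. After start-up, a deadline of order $\varepsilon^{-1/2}$ is sufficient at load $1-\varepsilon$, and is necessary in the worst case. Among schedules with mean latency at most $c/\varepsilon$, a longer deadline reduces the worst-case optimal jitter in inverse proportion, until the jitter reaches a floor of order $\varepsilon^{-1/3}$, up to the cube root of a logarithm. These guarantees do not depend on the number of flow-lines.

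## APPENDIX
## LIST OF PARAMETERS

| Notation | Description |
|---|---|
| $c_i$, $P_i$ | Actuation time and cycle length of line $i$ |
| $\rho$, $d$ | Load and common relative deadline |
| $t_{i,k}$, $L_{i,k}$ | Service slot and latency of a sample |
| $\bar L$, $JT$ | Mean latency per sample and RMS jitter |
| $\mu$, $\delta_{i,k}$ | Reference latency and deviation from it |
| $Q_i$, $\lambda$ | Target periods and their total rate |
| $B$, $\Lambda$, $q_j$ | Backlog scale, critical length, and block length at level $j$ |
| $P$, $Q$, $\mathcal A$ | Probe scale, filler cycle length, and set of probes |
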